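# THE ZERO VALUE PROPERTY OF SELF DUAL MULTIOBJECTIVE FRACTIONAL PROGRAMS: A SHARP GENERIC THRESHOLD FOR POLYHEDRAL AND NONPOINTED CONES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The self duality theorem of Ahmad and Sharma asserts that $k$ ratios with skew symmetric numerators and symmetric denominators all vanish at a joint weakly efficient solution. We examine this assertion for $C^2$ data that satisfy a strict convexity condition on each ratio, the weights being variables of both programs. It fails for every $k\ge2$ on every closed convex cone with nonempty interior. Let $\ell$ be the dimension of the largest subspace in the cone, and put $\kappa(\ell)=3$ for $\ell\le2$ and $\kappa(\ell)=\ell+2$ for $\ell\ge3$. If $k<\kappa(\ell)$, the assertion holds for almost every perturbation of the numerators, from an explicit finite dimensional family, that retains the convexity condition. If $k\ge\kappa(\ell)$ and the cone is polyhedral or contains a line, it fails on a nonempty open set of data in the Whitney $C^2$ topology.

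*AMS Mathematics Subject Classification:* 90C29, 90C32, 90C46, 90C31.

*Key words and phrases:* Multiobjective fractional programming, symmetric duality, self duality, weak efficiency, generic properties.

## 1. Introduction

Symmetric duality goes back to Dorn [6] and Dantzig et al. [5]. Mond and Cottle [12] studied the self dual programs that arise from a skew symmetric kernel, whose joint optimal value is zero. Bazaraa and Goode [2] replaced orthants by cones. Chandra et al. [3] treated a single ratio, while Weir [15] and Yang et al. [16] treated several.

Ahmad and Sharma [1] combined several ratios with cone constraints and added a self duality theorem. Jayswal et al. [10] later discussed self duality for a second order pair. Theorem 4 of [1] states that, for skew symmetric numerators and symmetric denominators, every ratio is zero at a joint weakly efficient solution. The numerators are assumed nonnegative earlier in [1]. A nonnegative skew symmetric function is zero, so the statement has content only when this sign restriction is dropped, and we drop it. The proof in [1] equates the values of two weakly efficient solutions. This step is unavailable for vector objectives, as is familiar from games with vector payoffs (Corley [4]).

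Generic properties of efficient sets were studied by Smale [14]. Hamada et al. [8, Theorem 4.1] considered $k$ strongly convex functions of $N\ge k$ variables. They proved that, if $N-2k+4>0$, almost every linear perturbation has corank one on the efficient set. Their count, with $N=2\ell$, is one of those used below. It concerns a single minimization problem and gives no information on the value of a joint solution.

Here we determine how much of the zero value assertion survives under the convexity condition of Definition 2. Counterexamples exist for every $k\ge2$ (Example 1). For $k<\kappa(\ell)$, almost every perturbation removes them (Theorem 1). For cones that are polyhedral or contain a line, this range is best possible (Theorems 2 and 3). For instance:

| Cone | Holds generically | Fails on an open set |
|---|---|---|
| $R^n_+$ | $k\le2$ | $k\ge3$ |
| $R^2$ | $k\le2$ | $k\ge3$ |
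| $R^n$, $n\ne2$ | $k\le n+1$ | $k\ge n+2$ |

We know of no earlier generic form of the assertion, and of no earlier counterexample that is stable under perturbation.

## 2. Notations and preliminaries

The inequalities $<$ and $\le$ between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. Let $C\subseteq R^n$ be a closed convex cone with nonempty interior and polar $C^*$. Put $L=C\cap(-C)$, $\ell=\dim L$ and $D=C\times C$. The normal cone at $y\in C$ is $N_C(y)=\{q\in C^*:q^Ty=0\}$, and it is orthogonal to $L$. For $z=(x,y)$ we write $z^*=(y,x)$, and we call $z$ *diagonal* if $x=y$. Finally,
$$\kappa(j)=3\quad(j=0,1,2),\qquad \kappa(j)=j+2\quad(j\ge3).$$

A *datum* is a pair of $C^2$ maps $f,g:R^n\times R^n\to R^k$ with $f(z^*)=-f(z)$, $g(z^*)=g(z)$, and $g>0$ on $D$. Put $\phi_i=f_i/g_i$. Data carry the Whitney $C^2$ topology. A basic neighbourhood bounds the changes in $f$, $g$ and their first two derivatives by a positive continuous function of $z$.

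The programs of [1, Section 4] have variables $(x,y)\in D$ and $\lambda>0$:

**(FP)** Minimize $\phi(x,y)$ subject to
$$\sum_i\lambda_i[g_i\nabla_yf_i-f_i\nabla_yg_i]\in C^*,\qquad y^T\sum_i\lambda_i[g_i\nabla_yf_i-f_i\nabla_yg_i]\ge0 .$$

**(FD)** Maximize $\phi(x,y)$ subject to
$$-\sum_i\lambda_i[g_i\nabla_xf_i-f_i\nabla_xg_i]\in C^*,\qquad x^T\sum_i\lambda_i[g_i\nabla_xf_i-f_i\nabla_xg_i]\le0 .$$

Let $P$ and $Q$ be the $n\times k$ matrices with columns $\nabla_x\phi_i$ and $\nabla_y\phi_i$. With $w_i=\lambda_ig_i^2$, the constraints of (FP) and (FD) become, respectively,
$$Qw\in N_C(y),\tag{1}$$
$$-Pw\in N_C(x).\tag{2}$$
We call $z\in D$ *primal feasible* if (1) holds for some weight $w>0$, and *dual feasible* if (2) does. The parametric programs of [1] have the same feasible points, with $w_i=\lambda_ig_i$. Since $Q(z^*)=-P(z)$, a point $z$ is dual feasible exactly when $z^*$ is primal feasible.

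**Definition 1.** A point $z\in D$ is a *joint solution* if (1) and (2) hold with a common $w>0$, no primal feasible point has $\phi<\phi(z)$, and no dual feasible point has $\phi>\phi(z)$.

**Definition 2.** A datum is *regular* if $\nabla_{xx}(f_i-s_ig_i)$ is positive definite on $D$ for every $i$ and every value $s$ of $\phi$ at a dual feasible point.

By symmetry, $\nabla_{yy}(f_i-r_ig_i)$ is then negative definite for every primal feasible value $r$. Regularity thus gives the pseudoinvexity used in [1, Theorem 1], with the kernels $x-u$ and $v-y$ and with strictness at distinct points. It also gives the definiteness assumed in [1, Theorems 2 and 3].

**Lemma 1.** *Let $z$ be a joint solution of a regular datum, and let $r=\phi(z)$. If $z$ is diagonal, then $r=0$. Otherwise $r$ has a positive and a negative component.*

*Proof.* The first claim follows from skew symmetry. Put $\psi_i=f_i-r_ig_i$ and $\lambda_i=w_i/g_i(z)$. By (1), (2) and regularity, $z$ is a strict saddle point of $\lambda^T\psi$ on $D$, with value zero. If $x\ne y$, then $\lambda^T\psi(y,y)>0>\lambda^T\psi(x,x)$, that is,
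$$\sum_i\lambda_ir_ig_i(y,y)<0<\sum_i\lambda_ir_ig_i(x,x).\qquad\square$$

The last inequalities show that a regular counterexample needs both several ratios and a nonconstant denominator. Our examples start from
$$f_i=h_i(x)-h_i(y),\qquad g_i=h_i(x)+h_i(y),\tag{3}$$
where each $h_i$ is positive on $C$ and has a positive definite Hessian. Here $|\phi_i|<1$ on $D$ and $f_i-tg_i=(1-t)h_i(x)-(1+t)h_i(y)$, so the datum is regular. Condition (1) holds for some nonzero $w\ge0$ exactly when $y$ minimizes a convex combination of the $h_i$ on $C$.

Whenever $|\phi_i|<1$ on $D$, we may replace $\phi_i$ by
$$\chi_i=\log\frac{1+\phi_i}{1-\phi_i}$$
without changing the feasible points or the joint solutions. For (3), $\chi_i=\log h_i(x)-\log h_i(y)$.

**Example 1.** Let $k\ge2$. Choose a unit vector $e\in C$ with $(e^Ty)e\in C$ for all $y\in C$. If $C=R^n$, any unit vector will do. Otherwise, project a nonzero vector of $-C^*$ onto $C$ and normalize; by Moreau's decomposition, this gives $e\in C\cap(-C^*)$. Write $x^\perp=x-(e^Tx)e$ and take
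$$h_1=\exp(e^Tx)+|x^\perp|^2,\qquad h_2=\dots=h_k=\exp(-e^Tx)+|x^\perp|^2 .$$
A primal feasible point has $y^\perp=0$, so $h_1(y)h_2(y)=1\le h_1(x)h_2(x)$. Thus $\chi_1+\chi_2\ge0$ at primal feasible points, and $\chi_1+\chi_2\le0$ at dual feasible points. At $(ae,be)$ with $a,b\ge0$, this sum is zero and $\nabla\chi_i=-\nabla\chi_1$ for $i\ge2$. Each such point is therefore a joint solution, and $\phi_1=\tanh((a-b)/2)$ there.

**Lemma 2.** *Suppose that in (3) each $h_i(x)\to\infty$ as $|x|\to\infty$, and let $\tau_0<1$. There are a compact set $Z$ and a neighbourhood $\mathcal U$ of the datum with the following properties. Every datum in $\mathcal U$ is regular and has $|\phi_i|<1$ on $D$, and its primal feasible points with $\phi_1\le\tau_0$ lie in $Z$.*

*Proof.* By convexity, $y^T\nabla h_i(y)\ge h_i(y)-h_i(0)$. We can therefore choose, in turn, $R_1$, $\tau\in(\tau_0,1)$ and $R_2$ so that on $D$, for every $i$:

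- $y^T\nabla_y\phi_i<0$ if $|y|\ge R_1$;
- $\phi_i>-\tau$ if $|y|\le R_1$;
- $\phi_i>\tau$ if $|y|\le R_1$ and $|x|\ge R_2$;
- $|\phi_i|<1$, and $\nabla_{xx}(f_i-tg_i)$ is positive definite for $t=-1$ and $t=\tau$.

These strict conditions on closed sets persist in a Whitney neighbourhood. In that neighbourhood, (1) forces $|y|<R_1$. Dual feasible values then lie in $(-1,\tau)^k$, which gives regularity. Take $Z=\{z\in D:|x|\le R_2,\ |y|\le R_1\}$. $\square$

We shall also use the theorem of Hartman and Stampacchia [9]. If $V$ is a continuous vector field on a nonempty compact convex set $K$ in a Euclidean space, then some $\zeta\in K$ satisfies $V(\zeta)^T(\zeta'-\zeta)\ge0$ for all $\zeta'\in K$.

## 3. Generic self duality

Fix a datum $(f,g)$ and a positive symmetric $C^2$ function $\rho$ on $R^n\times R^n$. Let $\Pi$ be the space of skew symmetric polynomial maps $R^n\times R^n\to R^k$ of degree at most $4k+3$.

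**Theorem 1** (Generic self duality). *Let $k<\kappa(\ell)$. For Lebesgue almost every $\pi\in\Pi$, if $(f+\rho\pi,g)$ is regular, then all its joint solutions are diagonal and have value zero.*

By Lemma 2, the regular data have nonempty interior for every $C$ and $k$. The proof of Theorem 1 shows that a nondiagonal joint solution in general position is a limit of other critical points with the same value. A dimension count then excludes this. We begin with the count, which is a Lipschitz form of the usual multijet argument [7].

We say that a set has *dimension at most $j$* if it is covered by countably many Lipschitz images of subsets of $R^j$. A *jet* is a quadruple $(x,y,P,Q)$. A set of jets has *excess at most $j$* if it has dimension at most $2nk+j$.

**Lemma 3.** *Let $S$ be a set of jets. For almost every $\pi$, the datum $(f+\rho\pi,g)$ has the following properties.*

(a) *If $S$ has excess at most $-1$, no nondiagonal point of $D$ has its jet in $S$.*

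(b) *If $S$ has excess at most $k-1$, each value of $\phi$ is taken at only finitely many nondiagonal points of $D$ with jet in $S$.*

*Proof.* Take $N=1$ for (a) and $N=k+1$ for (b). Consider $N$-tuples $\mathbf z$ in $\{g>0\}$ whose members and their mirror images are $2N$ distinct points. Every infinite set of nondiagonal points of $D$ contains such a tuple. Let $J(\mathbf z,\pi)\in R^M$, where $M=Nk(2n+1)$, list $\phi$, $P$ and $Q$ at the $N$ points. This map is $C^1$ and is affine in $\pi$.

It is also onto in $\pi$. Values and gradients at $2N$ points can be interpolated in degree $4N-1$, using an affine function times the squared distances to the other points. Prescribe zero data at the mirror images and antisymmetrize.

The pairs $(\mathbf z,J)$ with all jets in $S$ and all values equal form a set of dimension at most $N(2nk+j)+k$, where $j=-1$ in (a) and $j=k-1$ in (b). In both cases this number is $M-1$. By the implicit function theorem, $M$ coordinates of $\pi$ are locally $C^1$ functions of $\mathbf z$, $J$ and the remaining coordinates. The exceptional $\pi$ therefore form a set of dimension at most $\dim\Pi-1$. $\square$

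The next lemma is a stability statement of the kind developed by Robinson [13].

**Lemma 4.** *Let $F$ and $G$ be $C^1$ maps near $z^0\in D$, with values in $R^{2n}$ and $R^j$. Assume that*

(i) *$-F(z^0)\in N_D(z^0)$ and $G'(z^0)(L\times L)=R^j$;*

(ii) *$d^TF'(z^0)d>0$ for every nonzero $d$ in the tangent cone of $D$ at $z^0$ with $F(z^0)^Td=0$ and $G'(z^0)d=0$.*

*Let continuous maps $F_\nu$ converge to $F$ uniformly near $z^0$, and let $b_\nu\to G(z^0)$. Then, for large $\nu$, there are $z_\nu\in D$ and $\theta_\nu\in R^j$ with $z_\nu\to z^0$, $\theta_\nu\to0$ and*
$$G(z_\nu)=b_\nu,\qquad -F_\nu(z_\nu)-G'(z_\nu)^T\theta_\nu\in N_D(z_\nu).$$

*Proof.* Choose a subspace $W\subseteq L\times L$ on which $G'(z^0)$ is bijective. Then $D=W+D_0$ with $D_0=D\cap W^\perp$, and $F(z^0)\perp W$. Let $\zeta^0$ be the projection of $z^0$ on $W^\perp$. Near $z^0$, the solutions of $G=b$ have the form $\Phi_b(\zeta)\in\zeta+W$, $\zeta\in W^\perp$, where $\Phi$ is $C^1$ in $(b,\zeta)$. Put
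$$V(\zeta)=\Phi_b'(\zeta)^TF(\Phi_b(\zeta)),\qquad b=G(z^0),$$
and define $V_\nu$ in the same way from $F_\nu$ and $b_\nu$.

For $\zeta\in D_0$, let $d=\Phi_b'(\zeta^0)(\zeta-\zeta^0)$. Then $z^0+d\in D$, $G'(z^0)d=0$ and $|d|\ge|\zeta-\zeta^0|$. Since $F(z^0)\perp W$,
$$V(\zeta)^T(\zeta-\zeta^0)=F(z^0)^Td+d^TF'(z^0)d+o(|d|^2).$$
The first term on the right is nonnegative. If the left side were nonpositive along a sequence in $D_0\setminus\{\zeta^0\}$ tending to $\zeta^0$, a limit of $d/|d|$ would violate (ii). Hence it is positive for all $\zeta\in D_0\setminus\{\zeta^0\}$ near $\zeta^0$.

Fix a small $\epsilon>0$. For large $\nu$, we have $V_\nu(\zeta)^T(\zeta-\zeta^0)>0$ whenever $\zeta\in D_0$ and $|\zeta-\zeta^0|=\epsilon$. The Hartman–Stampacchia theorem on $D_0\cap\{|\zeta-\zeta^0|\le\epsilon\}$ gives a point $\zeta_\nu$, which must lie in the open ball. Thus $V_\nu(\zeta_\nu)^T(\zeta-\zeta_\nu)\ge0$ on all of $D_0$. As $\epsilon$ is arbitrary, we can arrange that $\zeta_\nu\to\zeta^0$.

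Put $z_\nu=\Phi_{b_\nu}(\zeta_\nu)$, and choose $\theta_\nu$ so that $F_\nu(z_\nu)+G'(z_\nu)^T\theta_\nu\perp W$. Then $\theta_\nu\to0$. This vector equals $V_\nu(\zeta_\nu)$ because $G'\Phi'=0$, and the inclusion follows. $\square$

*Proof of Theorem 1.* By Lemma 1, we may assume that $k\ge2$.

**Step 1: the exceptional jets.** Normalize weights to have sum one. Let $P_L$ and $Q_L$ denote $P$ and $Q$ followed by orthogonal projection on $L$.

The graph of $N_C$ is the image of $R^n$ under Minty's Lipschitz map $\zeta\mapsto(\operatorname{proj}_C\zeta,\ \zeta-\operatorname{proj}_C\zeta)$ [11]. So, for fixed nonzero $w$ and $w'$, the conditions $Qw\in N_C(y)$ and $-Pw'\in N_C(x)$ define a set of excess at most $0$. Requiring $Q_L$ to vanish on a given $j$-dimensional subspace not containing $w$ lowers this bound by $j\ell$. The same holds for $P_L$ and $w'$. Each free parameter in the weights or subspaces raises the bound by one. We apply these rules to five sets.

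- $S_0$ consists of the jets that satisfy (1) and (2) with a common $w>0$. Its excess is at most $k-1$. Note that $w\in\ker P_L\cap\ker Q_L$.

- $S_1$ is the part of $S_0$ where $\dim(\ker P_L\cap\ker Q_L)\ge2$. Choosing a line in $w^\perp$ bounds its excess by $(k-1)+(k-2)-2\ell$.

- $S_2$ is the part of $S_0$ where $\ker P_L+\ker Q_L=R^k$. The two kernels contain subspaces of $w^\perp$ of dimensions $i$ and $j$ with $i+j=k-1$. Each subspace depends on $ij$ parameters. The excess is at most
$$\max_{i+j=k-1}\,[(k-1)+2ij-(k-1)\ell]\le\tfrac12(k-1)(k+1-2\ell).$$

- $S_3$ consists of the jets that satisfy (1) and (2) with possibly different positive weights and have $\ker P_L\cap\ker Q_L\ne\{0\}$. A line in this intersection contains both weights, one of them, or neither. The excess is therefore at most
$$\max\{k-1,\ 2(k-1)-\ell,\ 3(k-1)-2\ell\}.$$

- For $k=2$, $S_4$ is the part of $S_0$ where $x\ne y$, a column of $Q$ lies in $N_C(y)$, and a column of $-P$ lies in $N_C(x)$. The column conditions alone give excess at most $0$. Membership in $S_0$ then forces $x^TP=0$ and $y^TQ=0$. Since $(x,y)\ne0$, this imposes a further nontrivial linear condition on one of the other columns. The excess is at most $-1$.

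If $k=2$, apply Lemma 3(a) to $S_4$ and Lemma 3(b) to $S_0$. If $k\ge3$, then $\ell\ge3$ and $k\le\ell+1$, so (a) applies to $S_1$ and $S_2$, and (b) applies to $S_3$.

Fix $\pi$ outside the resulting null set, with the perturbed datum regular, and write $f$ for $f+\rho\pi$. Suppose that $z^0=(x^0,y^0)$ is a nondiagonal joint solution, with weight $w$ and value $r$. Put $\psi_i=f_i-r_ig_i$.

**Step 2: the case $k=2$.** If $x^0$ minimizes $\psi_i(\cdot,y^0)$ on $C$, then $\psi_i(y^0,y^0)>0$, so $r_i<0$. Similarly, if $y^0$ maximizes $\psi_i(x^0,\cdot)$ on $C$, then $r_i>0$. By Lemma 1, each event occurs for at most one index. They cannot both occur, since the jet is not in $S_4$. Hence neither occurs for some index, say $1$.

Let $X$ and $Y$ be the intersections of $C$ with the closed unit balls about $x^0$ and $y^0$. There are $x^1\in X$ and $y^1\in Y$ with
$$\psi_1(x^1,y^0)<0<\psi_1(x^0,y^1).\tag{4}$$
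For $\tau\in[0,1]$, the function $\tau\psi_1+(1-\tau)\psi_2$ is strictly convex-concave. It has a unique saddle point $z(\tau)=(x(\tau),y(\tau))$ on $X\times Y$, which is continuous in $\tau$. Let $v(\tau)$ be the saddle value. The saddle inequalities give
$$v(\tau')-v(\tau)\le(\tau'-\tau)(\psi_1-\psi_2)(x(\tau),y(\tau')).$$
Exchanging $\tau$ and $\tau'$, we obtain
$$v'(\tau)=(\psi_1-\psi_2)(z(\tau)),\qquad \psi_2(z(\tau))=v(\tau)-\tau v'(\tau).\tag{5}$$
Let $\gamma$ be the largest $\tau$ with $z(\tau)=z^0$. Then $v(\gamma)=0$, and $0<\gamma<1$ by $w>0$ and (4).

Suppose that $v$ vanishes on an interval $(\gamma,\gamma+\epsilon)$. By (5), $\phi(z(\tau))=r$ there. These points differ from $z^0$, tend to $z^0$, and have jets in $S_0$ for $\tau$ near $\gamma$. This contradicts Lemma 3(b).

Otherwise, the mean value theorem for $(v/\tau)^2$, together with (5), gives a sequence $\tau\downarrow\gamma$ with $v(\tau)\psi_2(z(\tau))<0$. Assume that $v(\tau)>0$ along a subsequence. The case $v(\tau)<0$ is the same, with the two variables and the two programs exchanged.

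Put $y=y(\tau)$. Let $\bar x$ minimize $\max_i(\phi_i(\cdot,y)-r_i)$ on $X$, and let $t$ be the minimum. Since $v(\tau)>0$, we have $t>0$. Comparison with $x(\tau)$ gives $t\to0$. Every limit of $\bar x$ satisfies $\psi(\cdot,y^0)\le0$, so it equals $x^0$ by strict convexity. Eventually, therefore, $\bar x$ lies inside the unit ball about $x^0$. The first order condition then gives (2) at $(\bar x,y)$, with a nonzero weight $\bar w\ge0$ supported on the indices where $\phi_i=r_i+t$.

For small $t$, each $f_i-(r_i+t)g_i$ is convex in $x$ on $X\times Y$. If $\bar w$ were supported on a single index $i$, we would get $\phi_i(\cdot,y)\ge r_i+t$ throughout $X$. This is false for $i=2$ at $x(\tau)$, and eventually false for $i=1$ at $x^1$. Hence $\bar w>0$, and $(\bar x,y)$ is dual feasible with value $r+t\mathbf 1>r$. This is a contradiction.

**Step 3: the case $k\ge3$.** The jet at $z^0$ lies outside $S_1\cup S_2$. Thus $\ker P_L\cap\ker Q_L$ is the line through $w$, and there is a vector $\beta\notin\ker P_L+\ker Q_L$. Define
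$$F_{\lambda,\mu}=\Big(\sum_i\mu_ig_i\nabla_x\phi_i,\ -\sum_i\lambda_ig_i\nabla_y\phi_i\Big).$$
The inclusion $-F_{\lambda,\mu}(z)-\phi'(z)^T\alpha\in N_D(z)$ says that (1) holds with weight $(\lambda_ig_i-\alpha_i)_i$ and that (2) holds with weight $(\mu_ig_i+\alpha_i)_i$. If $\phi(z)=r$, $d=(u,v)$ and $\phi'(z)d=0$, then
$$d^TF'_{\lambda,\mu}(z)d=u^T\nabla_{xx}(\mu^T\psi)u-v^T\nabla_{yy}(\lambda^T\psi)v+u^T\nabla_{xy}((\mu-\lambda)^T\psi)v.\tag{6}$$
Put $\bar\lambda_i=w_i/g_i(z^0)$. By regularity, the right side of (6) is positive definite for $(z,\lambda,\mu)$ near $(z^0,\bar\lambda,\bar\lambda)$.

We apply Lemma 4 to $F=F_{\bar\lambda,\bar\lambda}$ and $G=(\phi_i-\phi_k)_{i<k}$. The surjectivity in (i) holds because no nonzero vector of sum zero lies in $\ker P_L\cap\ker Q_L$. For $d=(u,v)$ as in (ii), the nonnegative numbers $(Pw)^Tu$ and $-(Qw)^Tv$ have sum zero. So both vanish, and $w^T\phi'(z^0)d=0$. Since $\phi'(z^0)d$ is a multiple of $\mathbf 1$, it is zero, and (6) gives (ii).

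Take $b_\nu=G(z^0)$, and let $F_\nu=F_{\lambda,\lambda}$ with $\lambda_i=(w_i+\beta_i/\nu)/g_i(z^0)$. We obtain points $z_\nu\to z^0$ with
$$\phi(z_\nu)=r+t_\nu\mathbf 1,\qquad -F_{\lambda^\nu,\mu^\nu}(z_\nu)\in N_D(z_\nu),\qquad \lambda^\nu,\mu^\nu\to\bar\lambda .$$
These points are feasible for both programs, so $t_\nu=0$.

Moreover, $z_\nu\ne z^0$. Otherwise, for some $\alpha$, we would have $w+\beta/\nu-\alpha\in\ker Q_L$ and $w+\beta/\nu+\alpha\in\ker P_L$. Adding these vectors contradicts the choice of $\beta$.

Now fix a large $\nu$, and suppose that $\ker P_L\cap\ker Q_L=\{0\}$ at $z_\nu$. By (6), Lemma 4 applies at $z_\nu$ with $F=F_{\lambda^\nu,\mu^\nu}$ and $G=\phi$. It gives primal feasible points of value $r-\epsilon\mathbf 1$ with $\epsilon>0$, which is impossible. Hence the jet at $z_\nu$ lies in $S_3$.

We have found infinitely many nondiagonal points with value $r$ and jet in $S_3$, contrary to Lemma 3(b). $\square$

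## 4. Stable counterexamples

**Definition 3.** A subspace $E$ is a *flat edge* of $C$ if there are $p\in C$ and a pointed closed convex cone $C'\subseteq E^\perp$ such that $C$ coincides with $p+E+C'$ near $p$.

By convexity, $C\subseteq p+E+C'$. Every cone under consideration has the flat edges $L$ (take $p=0$) and $R^n$ (take $p$ interior). The span of an extreme ray of a pointed polyhedral cone is also a flat edge.

**Theorem 2** (Stable failure). *Let $C$ have a flat edge $E\ne\{0\}$, and let $k\ge\kappa(\dim E)$. There is a nonempty open set of data, each of which is regular and has a joint solution at which no ratio vanishes.*

*Proof.* There are two cases.

- **Case I:** $k\ge\dim E+2$. Put $E_0=E$ and $E_1=\{0\}$.
- **Case II:** $\dim E=2$ and $k=3$. Split $E$ into orthogonal lines $E_0$ and $E_1$, and let $e_1$ be a unit vector in $E_1$.

In both cases, $m=\dim E_0$ satisfies $k\ge m+2$. We first construct a degenerate example, and then perturb it into one that persists.

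**Step 1: a local model.** Identify $E_0$ isometrically with $\{x\in R^{m+1}:\sum x_i=0\}$. Define $\xi:E_0\to E_0$ by
$$\xi_i(x)=x_i+\tfrac14\Big(\frac{|x|^2}{m+1}-x_i^2\Big).$$
Let $e\in E_0$ be a unit vector with no zero coordinate. Put $c(\xi)=(e^T\xi)|\xi|^2$ in Case I and $c(\xi)=|\xi|^2/8$ in Case II. Set
$$H=\big(\xi_1,\dots,\xi_m,\ \xi_{m+1}+c(\xi),\ \xi_{m+1}-c(\xi),\ \xi_{m+1},\dots,\xi_{m+1}\big)\in R^k .$$
Then $\bar w^TH=0$, where $\bar w_i=1$ for $i\le m$ and $\bar w_i=1/(k-m)$ otherwise.

The Hessian form of $\exp\xi_i$ at $0$ is $\frac12(u_i^2+|u|^2/(m+1))$. In Case I, the term $c$ does not change it. In Case II, the form is $|u|^2/2$, and $c$ changes it by $\pm|u|^2/4$. Choose $\epsilon>0$ so small that, for $|x|\le3\epsilon$, every $\exp H_i$ has a positive definite Hessian and $\xi$ is a diffeomorphism onto its image. We also require that $C$ and $p+E+C'$ coincide within distance $4\epsilon$ of $p$.

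Let $B=\{x\in E_0:|x|\le\epsilon\}$. For small $\alpha>0$, the points $a=\xi^{-1}(\alpha e)$ and $b=\xi^{-1}(-\alpha e)$ are interior to $B$, and $H_i(a)\ne H_i(b)$ for every $i$. On $B\times B$, use coordinates $s,t\in E_0$ given by
$$\xi(x)=\alpha e+s+t,\qquad \xi(y)=-\alpha e+s-t .$$
Let $q\in R^k$ have entries $1$ and $-1$ in places $m+1$ and $m+2$, and zeros elsewhere. Collecting the terms linear in $t$, we get
$$H(x)-H(y)=H(a)-H(b)+At+\Gamma(s,t)q.\tag{7}$$
Here $A$ is injective, $q$ is not in its range, $\nabla_t\Gamma(0,0)=0$, and
$$\Gamma(s,0)=2\alpha|s|^2+4\alpha(e^Ts)^2\ \ \text{(Case I)},\qquad \Gamma(s,0)=\tfrac12\alpha e^Ts\ \ \text{(Case II)}.\tag{8}$$
Consequently,
$$x,y\in B,\quad H(x)-H(y)\le H(a)-H(b)\quad\Longrightarrow\quad(x,y)=(a,b).\tag{9}$$
Indeed, multiplication by $\bar w$ forces equality. Then (7) gives $t=0$ and $\Gamma(s,0)=0$, and (8) gives $s=0$. The same implication holds with $a$ and $b$ exchanged.

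**Step 2: extension to the cone.** Let $\tilde h_i$ be a smooth positive function on $E_0$ that equals $\exp H_i$ for $|x|\le2\epsilon$ and equals $1$ for $|x|\ge3\epsilon$. Put $\omega(x)=\max(|x|^2-\epsilon^2,0)^3$. Choose $\eta_i\in E^\perp$ with $\eta_i^Tu\ge|u|$ on $C'$. Writing $x=p+\hat x+\check x+x'$ with $\hat x\in E_0$, $\check x\in E_1$ and $x'\in E^\perp$, define
$$h_i(x)=\tilde h_i(\hat x)+M\omega(\hat x)+|\check x|^2+\eta_i^Tx'+|x'|^2 .$$
The function $\omega$ is convex, and its Hessian is uniformly positive definite for $|\hat x|\ge2\epsilon$. So, for large $M$, the $h_i$ define a datum (3) to which Lemma 2 applies. Let $\chi^0$ be its map $\chi$, and put $z^0=(p+a,p+b)$.

We claim that the following holds for large $M$, both for $z^0$ and for $z^{0*}$.

($*$) *If $x\in C$, $y$ minimizes a convex combination of the $h_i$ on $C$, and $\chi^0(x,y)\le\chi^0(z^0)$, then $(x,y)=z^0$.*

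The minimizer of such a combination on the larger set $p+E+C'$ has the form $p+\hat y$. Let $K$ be a Lipschitz constant of the $\tilde h_i$. Comparison with the nearest point of $B$ gives
$$M\,(2\epsilon\operatorname{dist}(\hat y,B))^3\le M\omega(\hat y)\le K\operatorname{dist}(\hat y,B).$$
Hence $\operatorname{dist}(\hat y,B)$ and $M\omega(\hat y)$ tend to zero as $M\to\infty$, uniformly in the combination. In particular, $p+\hat y\in C$ for large $M$, so $y=p+\hat y$.

Suppose that ($*$) fails along a sequence $M\to\infty$. The inequality in ($*$) keeps $h_i(x)$ bounded, so $\operatorname{dist}(\hat x,B)\to0$. Since $h_i(x)\ge\tilde h_i(\hat x)$, implication (9) shows that every limit of $(\hat x,\hat y)$ is $(a,b)$. Eventually, then, $\hat x,\hat y\in B$, and (9) gives $(\hat x,\hat y)=(a,b)$ exactly. The inequality now forces $\check x=x'=0$, a contradiction. The proof for $z^{0*}$ is the same.

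Fix such an $M$. Take $\mathcal U$ and $Z$ from Lemma 2, with $\tau_0>|\phi_1(z^0)|$.

**Step 3: equations that produce joint solutions.** Put $T=E\times E$. For a datum in $\mathcal U$, consider the following systems, in which $z\in z^0+T$.

In Case I, the unknowns are $z$ and $w,w'\in R^k$, and the equations are
$$w^T\chi'(z)|_T=0,\qquad w'^T\chi'(z)|_T=0.\tag{10}$$
Choose $\beta$ with $A^T\beta=0$ and $\beta^Tq>0$, so small that $w^\pm=\bar w\pm\beta>0$. By (7), on $z^0+T$ near $z^0$,
$$(w^\pm)^T\chi^0=\pm(\beta^Tq)\Gamma+\text{constant}.\tag{11}$$
Thus $(z^0,w^+,w^-)$ solves (10) for $\chi^0$. We call it the base solution.

In Case II, the unknowns are $z$ and $\sigma,\sigma'\in R$, and the equations are
$$\chi'(z)(e_1+\sigma e,0)=0,\qquad \chi'(z)(0,e_1+\sigma'e)=0.\tag{12}$$
The base solution is $(z^0,0,0)$.

We claim that, for all data in some open neighbourhood $\mathcal U'\subseteq\mathcal U$ of the model, every solution in a fixed small neighbourhood of the base solution gives a joint solution $z$. Suppose not. Then there are data in $\mathcal U$ with $\chi^\nu\to\chi^0$ in $C^2$ on compact subsets of $D$, and solutions tending to the base solution, whose points $z_\nu$ are not joint solutions.

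Some positive weight annihilates $(\chi^\nu)'(z_\nu)T$. In Case I this is (10). In Case II, this image has dimension at most two by (12), while $(\chi^0)'(z^0)T=\bar w^\perp$ by (7) and (8). So the image is a plane whose normal tends to $\bar w$. Also, near $z^0$ and for large $\nu$, the choice of $\eta_i$ gives
$$(\nabla_x\chi^\nu_i)^Tu>0>(\nabla_y\chi^\nu_i)^Tu\qquad(u\in C'\setminus\{0\}).\tag{13}$$
Hence $z_\nu$ is feasible for both programs with a common weight.

It follows that $z_\nu$ or $z_\nu^*$ is not weakly efficient for (FP). The systems and ($*$) are invariant under mirror images, so the two alternatives are treated alike. Passing to a subsequence, assume that $\chi^\nu(\tilde z_\nu)<\chi^\nu(z_\nu)$ at primal feasible points $\tilde z_\nu$. Assume also that their normalized weights for $\chi^\nu$ satisfy $\tilde w_\nu\to\tilde w$.

The points $\tilde z_\nu$ lie in $Z$. Since the graph of $N_C$ is closed, ($*$) gives $\tilde z_\nu\to z^0$. By (1) and (13), $\tilde y_\nu\in p+E$ for large $\nu$. Thus
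$$d_\nu=\tilde z_\nu-z_\nu\in(E+C')\times E,$$
and we may assume that $d_\nu/|d_\nu|\to d$. Then $(\chi^0)'(z^0)d\le0$. The functional $\bar w^T(\chi^0)'(z^0)$ vanishes on $T$ and is positive on $(C'\setminus\{0\})\times\{0\}$. Hence
$$d\in T,\qquad(\chi^0)'(z^0)d=0 .$$

Let positive weights $w_\nu\to w$ annihilate $(\chi^\nu)'(z_\nu)T$. By (13), $w_\nu^T(\chi^\nu)'(z_\nu)d_\nu\ge0$. Taylor's formula therefore gives
$$d^T\nabla^2(w^T\chi^0)(z^0)\,d\le0.\tag{14}$$

In Case I, (14) holds for both $w^+$ and $w^-$. By (7), $d$ has zero $t$-component, so its $s$-component is nonzero. The functions (11) are critical at $z^0$, so their Hessians may be computed in the coordinates $(s,t)$. By (8), the two left sides of (14) are nonzero and of opposite signs. This is a contradiction.

In Case II, $d=(ue_1,ve_1)$ for some $u,v\in R$. The function $z\mapsto\tilde w_\nu^T(\chi^\nu)'(z)(0,e_1+\sigma'_\nu e)$ vanishes at $z_\nu$ by (12), and at $\tilde z_\nu$ by primal feasibility. Subtract the two values, divide by $|d_\nu|$ and pass to the limit. This gives
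$$-2v\sum_i\tilde w_i/h_i(p+b)=0 .$$
Hence $v=0$ and $u\ne0$. For $w=\bar w$, the left side of (14) is then $2u^2\sum_i\bar w_i/h_i(p+a)>0$. This contradiction proves the claim.

**Step 4: persistence of a solution.** We replace $\chi^0$ by $\chi^1=\chi^0+\delta\Theta$, where $\Theta$ is smooth, skew symmetric and supported in small disjoint neighbourhoods of $z^0$ and $z^{0*}$. The denominators are kept, and the numerators in these neighbourhoods become $g_i\tanh(\chi^1_i/2)$. For small $\delta\ne0$, the new datum lies in $\mathcal U'$. We prescribe $\Theta$ on $z^0+T$ near $z^0$ so that the base solution is preserved and the linearized system is onto.

In Case I, take $\Theta=(s^Tt)\mathbf 1$ and write (10) in the coordinates $(s,t)$. The derivative of the $t$-equations with respect to $(w,w')$ is onto, since $A^T$ is onto. The derivative of the $s$-equations with respect to $(w,w')$ is zero. Their derivative with respect to $(s,t)$ is the square system
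$$(s,t)\mapsto\pm(\beta^Tq)\big(\nabla_{ss}\Gamma(0,0)\,s+\nabla_{st}\Gamma(0,0)\,t\big)+\delta(\mathbf 1^Tw^\pm)\,t .$$
If both expressions vanish, their sum gives $t=0$, and (8) then gives $s=0$. So the full derivative is onto.

In Case II, take
$$\Theta=(e_1^T\check x)\,e^T(\hat x-a)\,\mathbf n+(e_1^T\check y)\,e^T(\hat y-b)\,\mathbf n',\qquad \mathbf n,\mathbf n'\in R^3 .$$
The linearization of the first equation in (12) involves only $\sigma$, $e_1^T\check x$ and $e^T(\hat x-a)$. Its columns are
$$(\chi^0)'(z^0)(e,0),\qquad \big(2/h_i(p+a)\big)_i,\qquad \delta\mathbf n .$$
The first column is nonzero and orthogonal to $\bar w$, and the second is positive. Choose $\mathbf n$ to complete them to a basis, and choose $\mathbf n'$ in the same way for the second equation. The full derivative is then invertible.

In either case, a zero at which the derivative is onto persists under $C^1$-small changes of the system. So every datum sufficiently near the new one lies in $\mathcal U'$ and has a solution close to the base solution. By Step 3, it has a joint solution close to $z^0$. No ratio vanishes there, because $H_i(a)\ne H_i(b)$ for every $i$. $\square$

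**Remark 1.** Let $C=R^n_+$ and $3\le k\le n$, with $E$ a coordinate axis. The derivatives of the $h_i$ along $E$ at $p+a$ and at $p+b$ are not all zero. For a generic choice of the $\eta_i$, the vectors $\nabla h_i$ are therefore linearly independent at both points. The joint solutions of Theorem 2 can thus be made to satisfy the linear independence hypotheses of [1, Theorems 2 and 3] as well. Adding those hypotheses does not restore the zero value assertion.

**Theorem 3** (Exact threshold). *Let $C$ be polyhedral or contain a line. The set of regular data that have a joint solution of nonzero value is nonempty if and only if $k\ge2$. It has nonempty interior if and only if $k\ge\kappa(\ell)$.*

*Proof.* The first statement follows from Lemma 1 and Example 1.

Let $k\ge\kappa(\ell)$. If $\ell\ge1$, apply Theorem 2 with $E=L$. If $\ell=0$, apply it to the span of an extreme ray, noting that $\kappa(1)=\kappa(0)$.

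Now let $k<\kappa(\ell)$, and take any neighbourhood of a datum $(f,g)$. Let $\rho$ be a locally finite sum of symmetric nonnegative bump functions, positive everywhere. If their coefficients are small enough, then $(f+\rho\pi,g)$ lies in the neighbourhood for every $\pi$ in the unit ball of $\Pi$. By Theorem 1, almost none of these data belong to the set in question. $\square$

## 5. Conclusion

For regular data, the zero value assertion of [1] is always true with one ratio and can fail with two. It is generically true for $k<\kappa(\ell)$ on every closed convex cone with nonempty interior. For cones that are polyhedral or contain a line, this range cannot be enlarged.

Two questions remain open. First, the generic theorem uses convexity of each $f_i-s_ig_i$, and we have not proved it under pseudoinvexity of the weighted sums alone. Second, the exact threshold is undetermined for pointed cones with no flat edge of dimension one or two, such as the second order cone in $R^n$, $n\ge3$. For that cone, our results give generic validity for $k\le2$ and stable failure for $k\ge n+2$.
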